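# The Effect of Head Rank and Head Count on the In-Context Learning Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** When multi-head attention is trained for in-context learning (ICL) from small weights, its loss falls in steps. For linear attention, Zhang, Singh, Latham and Saxe proposed that each step adds one principal component, and that with heads of rank $R$ only every $R$-th plateau is long. Their account rests on an ansatz for the weights. This paper proves the ansatz from small random initialization, for every rank and number of heads, and finds the leading-order length of every plateau. At initialization scale $\alpha$, recruiting a head takes a random time of order $1/\alpha$, and each further component in that head takes an explicit deterministic multiple of $\log(1/\alpha)$. We also find the limit law of the long plateaus as the number of heads $H$ grows. Relative to the first plateau, the later ones vanish at rate $\log\log H/\log H$, so the total training time depends to leading order only on the strongest component.

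## 1 Introduction

Transformers can learn to solve regression problems from examples in their prompt [GTLV22], and this ability often appears through abrupt drops in the training loss. For one linear attention head with a merged key–query matrix, gradient flow is known to converge from a structured initialization [ZFB24]. Practical models instead have many heads, each with separate low-rank keys and queries, and their dynamics are different.

[ZSLS25] studied this parameterization. In their simulations, the model passes through a sequence of saddles, performing in-context principal component regression with one more component at each. Raising the head rank shortens certain plateaus, which they attribute to a shared value weight. Their analysis assumes that keys and queries align with successive eigenvectors. Later work also assumes alignment [DZR26], or treats an approximate system near a saddle and predicts that more heads shorten the plateaus [ZSL26]. For one head started at a multiple of the identity, [KXY+26] used a conservation law and a power-law ansatz to derive a first stage of length $\Theta(1/\alpha)$, after which the enlarged value weight makes the second stage logarithmic.

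Rigorous staircase results exist for diagonal networks [PF23], matrix sensing [JLL+23], attention with diagonal weights [BLA+23], and ReLU networks on orthogonal data [TBL+26]. The alternating gradient flows of [KMC+25] predict the staircase for rank-one heads, without proving convergence to it. For $R\ge2$ there is a further obstacle: a newly active head first reaches a saddle of its own loss. What it learns next depends on coordinates that are only powers of $\alpha$, and these must be tracked through changes of order one in the other weights. Whether the ansatz holds, and how rank and head count set the plateau lengths, have therefore remained open. We answer both questions.

> **Summary of Contributions:**
>
> - **Head Rank Makes Plateaus Logarithmic (Section 3):** From almost every small initialization, gradient flow obeys the ansatz for all time, up to a polynomially small error. Each head waits for a time of order $1/\alpha$ and then learns $R$ components at intervals of order $\log(1/\alpha)$. We give the constants on both scales.
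> - **Many Heads Collapse the Staircase (Section 4):** Under Gaussian initialization, the first plateau has length of order $\alpha^{-1}(\log H)^{-1/2}$. The later long plateaus have length of order $\alpha^{-1}(\log H)^{-3/2}\log\log H$, with an explicit joint limit law.

**Notation.** Norms are Euclidean or Frobenius, and $P_i$ is the $i$-th row of a matrix $P$. We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if also $g\lesssim f$. Throughout, $L=\log(1/\alpha)$.

## 2 Background and Problem Setup

### 2.1 In-Context Learning Setup

A prompt contains $N$ examples $(x_n,y_n)$ and a query $x_q$. The inputs are independent $\mathcal N(0,\Lambda)$ vectors in $\mathbb R^d$. Each label is $w^\top x$ plus independent $\mathcal N(0,\varsigma^2)$ noise, where the task vector is independent of the inputs and $\mathbb E[ww^\top]=\Sigma$.

**Assumption 1.** In a common orthonormal basis, $\Lambda=\mathrm{diag}(\lambda_i)\succ0$ and $\Sigma=\mathrm{diag}(\sigma_i)\succ0$. Both $\lambda_i^2\sigma_i$ and $\lambda_i\sigma_i$ are strictly decreasing in $i$.

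This includes the setting $\Sigma=I$ of [ZSLS25] whenever $\Lambda$ has distinct eigenvalues. It also includes white inputs with distinct task variances.

### 2.2 Multi-Head Linear Attention

Head $h$ has a value weight $v_h\in\mathbb R$ and matrices $K_h,Q_h\in\mathbb R^{d\times R}$. The prediction is
$$\hat y=\beta^\top Wx_q,\qquad \beta=\frac1N\sum_{n=1}^Ny_nx_n,\qquad W=\sum_{h=1}^Hv_hK_hQ_h^\top .$$
This is the model of [ZSLS25], in which values read labels while keys and queries read inputs. We run gradient flow on $\mathcal L=\frac12\mathbb E(y_q-\hat y)^2$ from $\theta(0)=\alpha\theta_0$. Here $\theta$ collects all the weights, and $\theta_0$ has a Lebesgue density.

We allow $N=\infty$, meaning $\beta=\Lambda w$. Since $\mathbb E[ye^{x^\top k}\mid w]/\mathbb E[e^{x^\top k}]=w^\top\Lambda k$, this case is also exactly softmax attention with infinite context (see [BB25]).

## 3 Head Rank Makes Plateaus Logarithmic

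Section 3.1 derives the dynamics and states the ansatz. Section 3.2 defines the limiting recruitment times, Section 3.3 gives the main result, and Section 3.4 sketches its proof.

### 3.1 Gradient Flow Dynamics and the Ansatz

> **Proposition 1.** Let $c_i=\lambda_i^2\sigma_i$ and $a_i=(1+\frac1N)c_i+\frac{\lambda_i}N(\mathrm{Tr}(\Lambda\Sigma)+\varsigma^2)$. Put $C=\mathrm{diag}(c_i)$ and $A=\mathrm{diag}(a_i)$. Up to a constant, $\mathcal L$ equals
> $$F(W)=\tfrac12\|W\|_*^2-\langle C,W\rangle,\qquad \|W\|_*^2:=\sum_{i,k}a_i\lambda_kW_{ik}^2 .$$
> With the residual $G=C-AW\Lambda$, gradient flow is
> $$\dot v_h=\langle G,K_hQ_h^\top\rangle,\qquad \dot K_h=v_hGQ_h,\qquad \dot Q_h=v_hG^\top K_h.\tag{1}$$
> Under Assumption 1, both $c_i$ and $c_i^2/(a_i\lambda_i)$ are strictly decreasing.

Let $w_i=c_i/(a_i\lambda_i)$ and $W_m=\mathrm{diag}(w_1,\dots,w_m,0,\dots,0)$. The matrix $W_m$ performs in-context regression on the first $m$ components. Its residual is $C_m=\mathrm{diag}(0,\dots,0,c_{m+1},\dots,c_d)$.

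Equation (1) gives $v_h^2$, $\|K_h\|^2$ and $\|Q_h\|^2$ the same derivative. This yields the conservation law used in [ZSLS25, KXY+26].

> **Lemma 1.** For any time-dependent $G$ in (1), the quantity $v_h^2-\frac12(\|K_h\|^2+\|Q_h\|^2)$ is constant.

Let $\bar m=\min(d,HR)$, $J=\lceil\bar m/R\rceil$, $m_j=\min(jR,d)$ and $\mathcal B_j=\{m_{j-1}+1,\dots,m_j\}$. The *ansatz set* $\mathcal A$ consists of the weights with
$$[K_1\cdots K_H]=[Q_1\cdots Q_H]=U,\qquad v_j=\Big(\sum_{i\in\mathcal B_j}u_i^2\Big)^{1/2},$$
where $U$ is rectangular diagonal with entries $u_i\ge0$. This set is invariant, and on it
$$\dot u_i=v_ju_i\,(c_i-a_i\lambda_iv_ju_i^2),\qquad i\in\mathcal B_j.\tag{2}$$
For $R=1$ and $\Sigma=I$, this is the scalar equation proposed in [ZSLS25].

A *symmetry* is a composition of head permutations, flips $(v_h,Q_h)\mapsto(-v_h,-Q_h)$, and right multiplications of $K_h$ and $Q_h$ by a common orthogonal matrix. Symmetries preserve $W$ and commute with the flow.

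### 3.2 A Race Between Small Heads

Small heads barely affect the residual. Following the dormant-neuron step of [KMC+25], we describe them by freezing it.

> **Definition 1 (Race).** Start all heads from $\theta_0$ at time $T_0=0$. In round $j=1,\dots,J$, the remaining heads follow (1) with $G=C_{m_{j-1}}$. The round ends at the first time $T_j$ at which a head blows up. This winner is removed, and the others continue from their current states.

Each round is solvable. For one head, let $P=(K+Q)/2$ and $M=(K-Q)/2$, and define its *clock* $s=\int v\,dT$ from the start of the round. Under $G=C_m$, rows $i>m$ evolve as $e^{c_is}P_i$ and $e^{-c_is}M_i$, while the other rows are fixed. By Lemma 1,
$$\Big(\frac{ds}{dT}\Big)^2=\Phi(s):=v^2+\sum_{i>m}\Big[\|P_i\|^2(e^{2c_is}-1)+\|M_i\|^2(e^{-2c_is}-1)\Big],\tag{3}$$
where $v,P,M$ are taken at the start of the round. Blow-up times are thus integrals of $\Phi^{-1/2}$.

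> **Proposition 2.** Almost surely, $0<T_1<\dots<T_J<\infty$ and each round has exactly one winner. After a possible flip, the winner of round $j$ has linearly independent rows $(P_i)_{i\in\mathcal B_j}$ throughout that round, and both $v$ and $\|P_{m_{j-1}+1}\|$ tend to $+\infty$.

### 3.3 Main Result: A Staircase with Two Time Scales

Let $t_0=0$, and let $t_i$ be the first time at which $W_{ii}=w_i/2$.

> **Theorem 1.** Under Assumption 1, for almost every $\theta_0$, the following hold as $\alpha\to0$.
>
> (i) **Ansatz:** There are $\kappa>0$ and symmetries $S_\alpha$ such that $\sup_{t\ge0}\mathrm{dist}(S_\alpha\theta(t),\mathcal A)=O(\alpha^\kappa)$.
>
> (ii) **Plateaus:** Fix $\varepsilon\in(0,\frac12)$. For $0\le i<\bar m$, we have $W(t)\to W_i$ uniformly over $\varepsilon\le\frac{t-t_i}{t_{i+1}-t_i}\le1-\varepsilon$. Also $W(t)\to W_{\bar m}$ uniformly over $t\ge t_{\bar m}+\varepsilon L$. For each fixed small $\alpha$, $W(t)$ converges exponentially to $W_{\bar m}$ as $t\to\infty$.
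>
> (iii) **Between Heads:** For every $i\in\mathcal B_j$, we have $\alpha t_i\to T_j$.
>
> (iv) **Within a Head:** If $i$ and $i+1$ both lie in $\mathcal B_j$, then
> $$\frac{t_{i+1}-t_i}{\log(1/\alpha)}\longrightarrow\Big(\frac1{c_{i+1}}-\frac1{c_i}\Big)\Big(\sum_{k\in\mathcal B_j,\ k\le i}w_k\Big)^{-1/3}.$$

The long plateaus are therefore exactly those at which the number of learned components is a multiple of $R$. By the Eckart–Young theorem applied to $A^{1/2}W\Lambda^{1/2}$, the limit $W_{\bar m}$ minimizes $F$ among matrices of rank at most $HR$. So the flow reaches a global minimum, even when $HR<d$.

The two orderings in Assumption 1 play different roles. The first decides which component grows fastest. The second prevents a later component from displacing one that has been learned.

### 3.4 Proof Sketch: One Clock per Head

By (1), the value weight only rescales time for its keys and queries; see [AMN+21] for related time changes. In the winning head's clock, component $i$ grows like $\alpha e^{c_is}$. This is a many-component version of the power law in [KXY+26]. Component $i$ is therefore learned at $s\approx L/c_i$. The clock initially runs at speed $v\asymp\alpha$. After the first drop, Lemma 1 forces $v^3\approx\sum_kw_k$, summed over the components that the head has learned. This explains (iv).

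The main work is to show that the other coordinates stay small. As in analyses of matrix factorization [SS21, YD21, JLL+23], we use the variables $P,M$ and a column basis adapted to the initialization. We prove an exact growth rate for each unlearned row, even though different heads have different clocks. We then show that the distance to $\mathcal A$ grows only by a factor $\alpha^{-o(1)}$ while a head passes through all of its saddles.

## 4 Many Heads Collapse the Staircase

[ZSLS25] estimate the time to recruit a head for component $i$ as proportional to $1/c_i$, which makes later plateaus longer. With many heads, however, several nearly win the first round. They keep their large value weights and enter later rounds with fast clocks. The next result quantifies this effect and sharpens the prediction of [ZSL26]. It concerns the times $T_j$, so the limit $\alpha\to0$ is taken first.

> **Theorem 2.** Let Assumption 1 hold, let $\theta_0$ have independent $\mathcal N(0,1)$ entries, and let $H\to\infty$ with everything else fixed. Then $T_1\sqrt{2\log H}\to\sqrt3/c_1$ in probability. Jointly for $2\le j\le\lceil d/R\rceil$,
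> $$\frac{2\log H}{\log\log H}\cdot\frac{T_j-T_1}{T_1}\ \xrightarrow{\ d\ }\ \Big(\frac{3c_1}{2c_{(j-1)R+1}}-1\Big)\sum_{k=1}^{j-1}\frac{\mathcal E_k}k,$$
> where the $\mathcal E_k$ are independent standard exponential variables.

In particular, $T_J/T_1\to1$. Components are still learned in order, but to leading order they all arrive at a time set by $c_1$ and $H$ alone.

## 5 Conclusion

We proved that multi-head linear attention learns principal components in sequence from small random initialization. Head rank decides which plateaus are logarithmic, and a large head count makes every plateau after the first negligible. The analysis concerns population gradient flow under Assumption 1. Repeated eigenvalues, non-commuting covariances and keys that read labels remain to be treated.

---

# Appendix

## A Deferred Proofs from Section 3

### A.1 Proof of Proposition 1

Given $w$, Gaussian moments give $\mathbb E[yx]=\Lambda w$ and $\mathbb E[y^2xx^\top]=2\Lambda ww^\top\Lambda+(w^\top\Lambda w+\varsigma^2)\Lambda$. Hence $\mathbb E[\beta\beta^\top]=A$ and $\mathbb E[y_q\beta x_q^\top]=C$. Expanding the square gives $F$, and the chain rule gives (1). Finally,
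$$\frac{c_i^2}{a_i\lambda_i}=\frac{(\lambda_i\sigma_i)^2}{(1+\frac1N)\lambda_i\sigma_i+\frac1N(\mathrm{Tr}(\Lambda\Sigma)+\varsigma^2)}$$
is strictly increasing in $\lambda_i\sigma_i$. ∎

We use the second ordering in the following form. For $r<i$, the quadratic form
$$\varphi_{ir}(k,q)=w_r(a_i\lambda_rk^2+a_r\lambda_iq^2)-2c_ikq\tag{4}$$
is positive definite, since its determinant is $a_i\lambda_ic_r^2/(a_r\lambda_r)-c_i^2>0$.

### A.2 Proof of Proposition 2

Suppose the remaining heads have an absolutely continuous joint law at $T_{j-1}$, as they do for $j=1$. Almost surely, for each head, the rows $(P_i)_{i\in\mathcal B_j}$ are linearly independent, and so are $(M_i)_{i\in\mathcal B_j}$. Then $\Phi$ is strictly convex and grows exponentially in both directions. Also $\min\Phi\ne0$ almost surely, because for fixed $P,M$ at most one value of $v^2$ gives equality.

The clock satisfies $s''=\Phi'(s)/2$. If $\min\Phi>0$, its speed is bounded below. If $\min\Phi<0$, it stays in one half-line of $\{\Phi\ge0\}$, where the acceleration points outward and is bounded away from zero. In both cases $s\to\pm\infty$. This happens in finite time, since $\Phi^{-1/2}$ is integrable at infinity. A flip exchanges $P$ and $M$ and reverses $s$, so we may assume $s\to+\infty$. The stated properties of the winner follow.

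The blow-up time is homogeneous of degree $-1$ in the state. Its finite level sets meet each ray at most once and are therefore null. By Fubini's theorem, ties have probability zero. Given the winner's state at $T_{j-1}$, the other heads are moved by a fixed-time flow map, which is a diffeomorphism onto its image. Their law at $T_j$ is thus absolutely continuous, and the induction continues. ∎

### A.3 Stability of Finished Heads

Let $x^{(j)}$ denote the first $j$ heads at the point of $\mathcal A$ where $W=W_{m_j}$. At this point $v_h^3=\sum_{i\in\mathcal B_h}w_i$, and $u_i^2=w_i/v_h$ for $i\in\mathcal B_h$.

> **Lemma 2.** Let $x$ collect the first $j$ heads and let $x^\star=x^{(j)}$. If $m_j=d$, then $x$ may include further heads, which are zero in $x^\star$. Let $W(x)$ be their contribution to $W$, and put
> $$f(x)=F(W(x))-F(W_{m_j}),\qquad \mathrm{err}=\|W(x)-W_{m_j}\|.$$
> There are $\delta_0,\gamma>0$ such that, if $\dot x=-\nabla f+\zeta$ and $\|x(0)-x^\star\|+\int_0^t\|\zeta\|\le\delta_0$, then
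> $$\mathrm{err}(t)\lesssim e^{-\gamma t}\mathrm{err}(0)+\sup_{[0,t]}\|\zeta\|,\qquad \|x(t)-x(0)\|+\int_0^t\mathrm{err}\lesssim\mathrm{err}(0)+\int_0^t\|\zeta\|.$$
> Moreover, rows $i>m_j$ of these heads' keys and queries are $O(\mathrm{err})$.

*Proof.* We first show that $\|\nabla f\|\asymp\sqrt f\asymp\mathrm{err}$ near $x^\star$. If $m_j=d$, this holds because $F$ is strongly convex with minimizer $W_d$, and $x\mapsto W(x)$ has surjective derivative at $x^\star$.

Otherwise $m=m_j=jR<d$. Write $W(x)=KVQ^\top$, where $V$ is the diagonal matrix of value weights. Split $K$ and $Q$ into their top $m$ rows and bottom $d-m$ rows, and set
$$S=K_{\rm top}VQ_{\rm top}^\top,\qquad \Xi=K_{\rm bot}K_{\rm top}^{-1},\qquad \Xi'=Q_{\rm bot}Q_{\rm top}^{-1}.$$
The map $x\mapsto(S,\Xi,\Xi')$ is a submersion at $x^\star$. The four blocks of $W(x)$ are $S$, $S\Xi'^\top$, $\Xi S$ and $\Xi S\Xi'^\top$. Up to cubic terms,
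$$f=\tfrac12\|S-\mathrm{diag}(w_1,\dots,w_m)\|_*^2+\tfrac12\sum_{r\le m<i}w_r\,\varphi_{ir}(\Xi_{ir},\Xi'_{ir}).$$
This is positive definite by (4), which proves both the comparison and the claim about rows.

Near $x^\star$, we therefore have $\frac d{dt}\sqrt f\le-\gamma\sqrt f+O(\|\zeta\|)$ almost everywhere, and $\|\dot x\|\lesssim\sqrt f+\|\zeta\|$. Integrating gives the estimates. For small $\delta_0$, they also keep $x$ in this neighborhood. ∎

### A.4 Proof of Theorem 1

Fix $\theta_0$ as in Proposition 2, and write $\xi_h(T)$ for the race trajectories. Constants may depend on $\theta_0$ but not on $\alpha$. Since the loss decreases, $W$, $G$ and $\int_0^\infty\|\dot\theta\|^2dt$ are bounded. In particular, the flow exists for all time.

We prove the following by induction on $j$.

**Claim $j$.** There are $\kappa_j\in(0,1]$ and a time $\bar t_j$ with $\alpha\bar t_j\to T_j$ at which, after a symmetry, the first $j$ heads equal $x^{(j)}+O(\alpha^{\kappa_j})$ and every other head equals $\alpha(\xi_h(T_j)+o(1))$.

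Claim 0 holds with $\bar t_0=0$ and $\kappa_0=1$. Assume Claim $j-1$ for some $j\le J$, and write $m=m_{j-1}$ and $m'=m_j$. Let $x$ and $\mathrm{err}$ refer to the $j-1$ finished heads, with $\mathrm{err}=0$ if $j=1$.

**Step 1: The Long Plateau.** Fix $T\in(T_{j-1},T_j)$. While the unfinished heads are $O(\alpha)$, they exert a force $O(\alpha^3)$ on $x$. Up to time $T/\alpha$, Lemma 2 then gives $x=x^{(j-1)}+O(\alpha^{\kappa_{j-1}})$, so $G=C_m+o(1)$.

In the variables $\theta_h/\alpha$ and $\alpha t$, the unfinished heads therefore obey the race equations up to an error $o(1)$. Grönwall's inequality shows that they converge uniformly to the race up to time $T$, which also confirms that they remain $O(\alpha)$. At time $T/\alpha$, Lemma 2 gives $\mathrm{err}=O(\alpha^3)$.

**Step 2: Coordinates.** Relabel the winner as head $j$, flip it if necessary, and write $v=v_j$. Let $\alpha^2\Delta$ be its conserved quantity from Lemma 1. Call the later heads *dormant*, and let $D_0$ strictly bound their race norms on $[T_{j-1},T_j]$.

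Choose $T'\in(T_{j-1},T_j)$ so that the winner's race value weight is positive on $[T',T_j)$ and $p=\|P_{m+1}(T')\|$ is as large as Step 5 requires. From now on, use the clock $s=\int_{T'/\alpha}^tv\,dt$.

Let $K,Q\in\mathbb R^{d\times jR}$ concatenate the first $j$ heads, and define $P,M$ accordingly. Let $V_r$ be the value weight of column $r$, and $V=\mathrm{diag}(V_r)$. By Gram–Schmidt, rotate head $j$ so that at $s=0$,
$$P_{ir}=0\ \ (i\in\mathcal B_j,\ r>i),\qquad 0<P_{ii}\asymp\alpha\ \ (i\in\mathcal B_j),\qquad P_{m+1,m+1}=(p+o(1))\alpha.$$
Put $u_i=P_{ii}$ for $i\le m'$, and let $U$ be the corresponding rectangular diagonal matrix. Define
$$\tilde K=K-U,\quad \tilde Q=Q-U,\quad X^2=\|\tilde K\|^2+\|\tilde Q\|^2,\quad \rho_i^2=\sum_r(K_{ir}^2+Q_{ir}^2).$$
Let $\bar X$ be the running maximum of $X$. By Step 1 and Lemma 2, $X(0)\lesssim\alpha^{\kappa_{j-1}}$ and $\rho_i(0)\lesssim\alpha$ for $i>m$. The output of these $j$ heads is
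$$\hat W=KVQ^\top=UVU^\top+W^{(1)}+W^{(2)},\qquad W^{(2)}=\tilde KV\tilde Q^\top.$$
The linear term $W^{(1)}=\tilde KVU^\top+UV\tilde Q^\top$ has zero diagonal, because $\tilde K_{ii}=-\tilde Q_{ii}$.

Set $s_i=L/c_i$ for $i\le d$, and $c_{d+1}=0$. Let $\bar s=(1+\eta)s_{m'}$, where $\eta>0$ satisfies $(1+\eta)c_{m'+1}<c_{m'}$. Choose $\kappa'\in(0,1]$ such that
$$\alpha e^{c_{i+1}s_i}\le\alpha^{\kappa'}\ \ (i\in\mathcal B_j),\qquad \alpha e^{c_{m'+1}\bar s}\le\alpha^{\kappa'},$$
and put $\kappa=\frac12\min(\kappa',\kappa_{j-1})$. We work on the maximal initial subinterval of $[0,\bar s]$ on which
$$X\le\alpha^\kappa,\qquad v\ge p\alpha/4,\qquad \|x-x^{(j-1)}\|\le1,\qquad \|\theta_h\|\le2D_0\alpha\ \ (h>j).\tag{5}$$
For large $p$, these inequalities are strict at $s=0$. Steps 3–7 improve each of them, so the interval is all of $[0,\bar s]$.

Under (5), $W=\hat W+O(\alpha^3)$. Hence $vK_jQ_j^\top$ is bounded. By Lemma 1 its trace is $v(v^2+O(X^2+\alpha^2))$. Thus $v$ is bounded, and so are all the weights.

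**Step 3: Finished Heads Stay Fixed.** By (1), each force that head $j$ exerts on a finished head $h$ contains a factor $vQ_j^\top\Lambda Q_h$ or $vK_j^\top AK_h$. When $X=0$, the two heads occupy disjoint rows and these factors vanish. Hence the total force on $x$ is $O(vX+\alpha^3)$. Since $ds=v\,dt$ and $v\gtrsim\alpha$, its time integral is $O(L\alpha^\kappa)$. Lemma 2 gives
$$x=x^{(j-1)}+O(L\alpha^\kappa),\qquad \int\mathrm{err}\,dt=o(1).\tag{6}$$

**Step 4: Growth of Unlearned Rows.** For $m\le\ell\le m'$, say that the first $\ell$ columns are *learned* if $V_r\gtrsim1$ and $V_ru_r^2=w_r+o(1)$ for $r\le\ell$. By (6), this always holds for $\ell=m$. Whenever it holds, we claim that for $i>\ell$,
$$\sum_{r\le\ell}\Big[2c_iV_rK_{ir}Q_{ir}-a_i\lambda_r\hat W_{ir}^2-a_r\lambda_i\hat W_{ri}^2\Big]\lesssim v^2\rho_i^2X^2.\tag{7}$$
Let $b^2=\sum_{r\le\ell}(K_{ir}^2+Q_{ir}^2)$. All columns after $\ell$ have value weight $v$, so for $r\le\ell$,
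$$\hat W_{ir}=V_ru_rK_{ir}+O(Xb+vX\rho_i),\qquad \hat W_{ri}=V_ru_rQ_{ir}+O(Xb+vX\rho_i).$$
Apply $(y+y')^2\ge(1-\varepsilon)y^2-y'^2/\varepsilon$ with a small fixed $\varepsilon$. By (4), the left side of (7) is at most $-\gamma b^2+O(X^2b^2+v^2X^2\rho_i^2)$ for some $\gamma>0$. Since $X=o(1)$, this proves (7).

For $i>m$, equation (1) gives
$$\tfrac12\tfrac d{dt}\rho_i^2=2c_i\hat W_{ii}-\sum_k\big(a_i\lambda_k\hat W_{ik}^2+a_k\lambda_i\hat W_{ki}^2\big)+O(\alpha^3\rho_i).$$
Head $j$ contributes at most $c_iv\rho_i^2$ to the first term. Inequality (7) with $\ell=m$ handles the finished heads. Therefore $d\rho_i/ds\le(c_i+O(X^2))\rho_i+O(\alpha^2)$ almost everywhere. As $L\alpha^{2\kappa}=o(1)$,
$$\rho_i(s)\lesssim\alpha e^{c_is}\qquad(i>m).\tag{8}$$

**Step 5: Emergence of Each Component.** Fix $i\in\mathcal B_j$, $r\ge i$ and $s\le s_i$. By (8), the off-diagonal entries in row $i$ and column $i$ of $G$ are $O(\alpha e^{c_is})$, and $G_{ii}=c_i+O(\alpha^2e^{2c_is})$. Outside row $i$, column $r$ of $K$ and $Q$ has norm $O(X+\alpha^{\kappa'})$. Thus
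$$\frac{dP_{ir}}{ds}-G_{ii}P_{ir}\quad\text{and}\quad\frac{dM_{ir}}{ds}+G_{ii}M_{ir}\quad\text{are}\quad O\big(\alpha e^{c_is}(X+\alpha^{\kappa'})\big).$$
Variation of constants yields
$$\begin{aligned}P_{ir}(s)&=e^{c_is+O(\alpha^2e^{2c_is})}\Big[P_{ir}(0)+O\big(\alpha L(\bar X+\alpha^{\kappa'})\big)\Big],\\ |M_{ir}(s)|&\lesssim\alpha+\alpha e^{c_is}(\bar X+\alpha^{\kappa'}).\end{aligned}\tag{9}$$
In particular, $u_i\asymp\alpha e^{c_is}$ on $[0,s_i]$, so $u_i(s_i)\asymp1$. At all times,
$$du_i/ds=G_{ii}u_i+O(X),\qquad G_{ii}=c_i-a_i\lambda_ivu_i^2+o(1).\tag{10}$$
Since $v$ is bounded, this derivative is positive when $u_i$ equals a sufficiently small constant. Hence $u_i\gtrsim1$ for $s\ge s_i$.

Write $c=c_{m+1}$. We have shown that $u_{m+1}\ge(1-o(1))p\alpha e^{cs}$ for $s\le s_{m+1}/2$, and that $u_{m+1}\gtrsim\sqrt\alpha$ afterward. If $p^2\ge2|\Delta|$, Lemma 1 gives $v\ge u_{m+1}/2$, which improves the second condition in (5). For fixed $S\ge0$, the time spent after clock value $S$ is then
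$$\int_{s\ge S}\frac{ds}v\le\frac1\alpha\Big(\frac{2e^{-cS}}{cp}+o(1)\Big).\tag{11}$$
Dormant heads satisfy $\|\dot\theta_h\|\le D_1\|\theta_h\|^2$, where $D_1$ depends only on the bound for $G$, and not on $T'$. Taking $p>12D_0D_1/c$ in (11) improves the fourth condition in (5).

**Step 6: The Short Plateaus.** Remove from $[0,\bar s]$ the windows $|s-s_i|<\sqrt L$ for $i\in\mathcal B_j$. Call the remaining intervals $I_m,\dots,I_{m'}$, in order. By (8), $\rho_i=o(1)$ on $I_\ell$ for every $i>\ell$. Let $E_\ell=\|W-W_\ell\|$. We claim that
$$E_\ell=o(1)\quad\text{uniformly on }I_\ell.\tag{12}$$
For $\ell=m$, Lemma 1 and $v\gtrsim\alpha$ give $E_m\lesssim\mathrm{err}+v^3$ at all times. On $I_m$ we have $v=o(1)$, so (12) holds.

For $\ell>m$, the clock interval $[s_\ell,s_\ell+\sqrt L]$ lasts a time $\gtrsim\sqrt L$. Since $\int\|\dot\theta\|^2dt$ is bounded, it contains a point where $\dot\theta=o(1)$. There, (10) gives $G_{ii}=o(1)$ for $m<i\le\ell$. Together with (6), (8) and $X=o(1)$, this gives $W=W_\ell+o(1)$ at that point.

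From then on, $F(W)\le F(W_\ell)+o(1)$. On $I_\ell$, $W$ is within $o(1)$ of a matrix $W'$ supported on the leading $\ell\times\ell$ block. Such matrices satisfy $F(W')-F(W_\ell)=\frac12\|W'-W_\ell\|_*^2$, which proves (12).

For $\ell>m$, it follows that the first $\ell$ columns are learned on $I_\ell$. By Lemma 1,
$$v^3=\sum_{m<k\le\ell}w_k+o(1)\quad\text{on }I_\ell.\tag{13}$$

**Step 7: Distance to the Ansatz.** The pair $(\tilde K,\tilde Q)$ is a fixed orthogonal projection of $(K,Q)$. Hence (1) gives
$$\tfrac12\tfrac d{dt}X^2=\langle G,W^{(1)}+2W^{(2)}\rangle.$$
Let $W^{\rm off}$ be the off-diagonal part of $\hat W$. The off-diagonal part of $G$ is $-AW^{\rm off}\Lambda+O(\alpha^3)$, and $W^{(1)}$ has zero diagonal. Therefore
$$\tfrac12\tfrac d{dt}X^2=2\sum_iG_{ii}W^{(2)}_{ii}-\|W^{\rm off}\|_*^2+O\big(\|W^{\rm off}\|X^2+\alpha^3\big).$$
Suppose the first $\ell$ columns are learned. Let $X_\ell$ be the norm of the entries of $(\tilde K,\tilde Q)$ whose row and column both exceed $\ell$. Substitute $G=C_\ell+O(E_\ell)$ and $\|W^{\rm off}\|\lesssim E_\ell+\alpha^3$. For $i>\ell$, inequality (7) absorbs the contribution of columns $r\le\ell$ to $2c_iW^{(2)}_{ii}$, and the other columns contribute $O(vX_\ell^2)$. Dividing by $v$ gives
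$$\frac{dX^2}{ds}\lesssim X_\ell^2+\Big(\frac{E_\ell}v+\sum_{i>\ell}\rho_i^2\Big)X^2+\alpha^2.\tag{14}$$

Next we show that $X_\ell\le o(1)\bar X+O(\alpha^{\kappa'})$ on $I_\ell$. For $\ell=m'$, this follows from (8). For $\ell<m'$, (8) handles all rows except $i=\ell+1$. For that row use (9), together with $P_{ir}(0)=0$ for $r>i$ and $L\alpha e^{c_is}\le Le^{-c_i\sqrt L}=o(1)$.

Now apply (14) with index $\ell$ on $I_\ell$, and with index $m$ in the removed windows. By Step 6,
$$\frac{dX^2}{ds}\lesssim\Big(\psi(s)+\frac{\mathrm{err}}v\Big)\bar X^2+\alpha^{2\kappa'},$$
where $\psi=o(1)$ on the intervals $I_\ell$ and $\psi=1$ in the windows. The windows have total length $O(\sqrt L)$, and $\int(\mathrm{err}/v)\,ds=o(1)$ by (6). Grönwall's inequality gives
$$\bar X^2\lesssim e^{o(L)}\big(\alpha^{2\kappa_{j-1}}+L\alpha^{2\kappa'}\big)=\alpha^{4\kappa-o(1)}.$$
This improves the first condition in (5), and (6) improved the third. All the estimates therefore hold on $[0,\bar s]$.

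**Step 8: Completing the Induction.** Let $\bar t_j$ be the time at which $s=\bar s$. By Step 1, the clock reaches a fixed $S$ at time $(T(S)+o(1))/\alpha$, where $T(S)\uparrow T_j$ as $S\to\infty$. By (11), the remaining time is $O(e^{-S}/\alpha)$, during which dormant heads move by $O(e^{-S}\alpha)$. Letting $S\to\infty$ proves $\alpha\bar t_j\to T_j$ and the assertion about dormant heads.

At the start of $I_{m'}$, the first $j$ heads equal $x^{(j)}+o(1)$ by (6), (12) and (13). This interval lasts a time $\asymp L$. Applying Lemma 2 to these heads with $\zeta=O(\alpha^3)$ gives $\hat W(\bar t_j)=W_{m'}+O(\alpha^{\gamma'})$ for some $\gamma'>0$. Thus
$$V_ru_r^2=w_r+O(\alpha^{\gamma'}+\alpha^{2\kappa}),\qquad v_h^2=\sum_{i\in\mathcal B_h}u_i^2+O(\alpha^{2\kappa}).$$
Solving for the positive $v_h$ and $u_r$ proves Claim $j$.

**Step 9: Conclusion.** Either $J=H$ or $m_J=d$. In both cases, Lemma 2 applies to all the heads from time $\bar t_J$, with $\zeta=0$. It gives exponential convergence to $W_{\bar m}$ and polynomially small further movement.

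Part (i) follows from this, Step 1, (5) and Lemma 1. One symmetry suffices for all times, because each head is flipped and rotated only once, and until that time it has norm $O(\alpha)$.

By Step 1, (8) and (12), the clock at $t_i$ is $s_i+O(\sqrt L)$ for $i\in\mathcal B_j$. Step 8 then gives (iii). From $t_{m+1}$ onward we have $v\asymp1$, so the removed windows take time $O(\sqrt L)$. Integrating $dt=ds/v$ and using (13) gives (iv). Finally, (ii) follows from Step 1 on the long plateaus, from (12) on the short ones, and from (12) and the last application of Lemma 2 after $t_{\bar m}+\varepsilon L$. ∎

## B Deferred Proofs from Section 4

### B.1 Proof of Theorem 2

Let $z=\log H$ and $g_\star=c_1/\sqrt3$. For a head $\xi=(v,K,Q)$, let $\tau(\xi)$ be its blow-up time under $G=C$. By homogeneity,
$$Y:=1/\tau(\xi)=\|\xi\|\,g(\omega),\qquad \omega=\xi/\|\xi\|,\quad g=1/\tau.$$

**Step 1: The Fastest Directions.** Under any residual $C_m$, the Cauchy–Schwarz and AM–GM inequalities give
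$$\frac{d\|\xi\|}{dT}=\frac{3v\langle C_m,KQ^\top\rangle}{\|\xi\|}\le g_\star\|\xi\|^2.\tag{15}$$
Thus a head needs time at least $1/(g_\star\|\xi\|)$ to blow up, and $g\le g_\star$. For $m=0$, equality in (15) holds on the unit sphere exactly on the set $\mathcal M$ formed by $\{v=\|P_1\|=1/\sqrt3\}$ and its flip. Blow-up times are lower semicontinuous, so $g$ is bounded away from $g_\star$ outside any neighborhood of $\mathcal M$.

Near the first part of $\mathcal M$, put
$$\delta=3\|P_1\|^2-1,\qquad \chi=\sum_{i\ge2}\|P_i\|^2+\|M\|^2,\qquad \Psi(s)=3\Phi(s)e^{-2c_1s}.$$
Using $v^2+2\|P\|^2+2\|M\|^2=1$, we get $\Psi=1+\delta(1-3e^{-2c_1s})+O(\chi)$ uniformly for $s\ge0$.

Let $\langle\cdot\rangle$ denote averaging against $c_1e^{-c_1s}ds$ on $[0,\infty)$. In $\langle\Psi\rangle$, the coefficient of $v^2$ is $1$. A squared row norm with rate $c\in\{\pm c_i\}$ has coefficient $2c/(3c_1-2c)$, which equals $2$ for $c=c_1$ and is smaller otherwise. Hence $1-\langle\Psi\rangle\asymp\chi$. By (3) and Taylor's theorem,
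$$g_\star\tau-1=\langle\Psi^{-1/2}\rangle-1\asymp\big(1-\langle\Psi\rangle\big)+\langle(\Psi-1)^2\rangle\asymp\chi+\delta^2.$$
Therefore, on the whole sphere,
$$g_\star-g(\omega)\asymp\mathrm{dist}(\omega,\mathcal M)^2.\tag{16}$$

**Step 2: Tail Estimates.** The radius $\|\xi\|$ is independent of $\omega$, and its tail $S(r)$ is asymptotic to a constant times $r^{2dR-1}e^{-r^2/2}$. Given $Y>y$, the density of $\omega$ is proportional to $S(y/g(\omega))/S(y/g_\star)$. By (16), for large $y$ this ratio is $\lesssim e^{-\gamma y^2\mathrm{dist}^2}$ everywhere, and it is $\gtrsim1$ when $\mathrm{dist}\le1/y$.

The set $\mathcal M$ is a compact submanifold whose normal coordinates include $P_i$ and $M_i$ for $i\ge2$. Integrating in normal coordinates gives, as $y\to\infty$:

- (a) $\mathbb P(Y>y)=y^{O(1)}e^{-y^2/(2g_\star^2)}$.
- (b) Given $Y>y$, the event $y\,\mathrm{dist}(\omega,\mathcal M)>b$ has probability $O(e^{-\gamma'b^2})$.
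- (c) Given $Y>y$, the probability that some row $P_i$ or $M_i$ of $\omega$ with $i\ge2$ has norm below $\eta/y$ is $O(\eta)+o(1)$.

By (b), $g(\omega)\to g_\star$ in conditional probability. Bounded convergence then gives, locally uniformly in $b\ge0$,
$$\mathbb P(Y>y+bg_\star^2/y)\,/\,\mathbb P(Y>y)\longrightarrow e^{-b}.\tag{17}$$

**Step 3: The Leading Heads.** Number the heads so that $Y_1>Y_2>\cdots$, and write $\tau_h=1/Y_h$. Then $T_1=\tau_1$. Applying $y\mapsto-\log\mathbb P(Y>y)$ to the $Y_h$ gives the order statistics $Z_1>Z_2>\cdots$ of $H$ standard exponentials. Their spacings $Z_k-Z_{k+1}$ are independent with the laws of $\mathcal E_k/k$ [Rén53], and $Z_1=z+O_{\mathbb P}(1)$.

By (a), $Y_k^2=2g_\star^2z+O_{\mathbb P}(\log z)$ for fixed $k$. This proves the claim about $T_1$. By (17),
$$\frac{\tau_k-T_1}{T_1}=\frac{Z_1-Z_k+o_{\mathbb P}(1)}{2z}.\tag{18}$$

Call a head a *candidate* if $Y_h^2>2g_\star^2(z-\log^2z)$. By (a), the expected number of candidates is $z^{O(1)}e^{\log^2z}$. With probability tending to one, all heads have initial norm $O(\sqrt z)$. By (b) with $b=\log^2z$ and a union bound, with probability tending to one every candidate satisfies, after a flip,
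$$v(0)=(1+o(1))\|P_1(0)\|\asymp\sqrt z,\qquad \|M(0)\|+\sum_{i\ge2}\|P_i(0)\|\lesssim\log^2z.\tag{19}$$

Fix $\varepsilon>0$. Choose $y$ with $\mathbb P(Y>y)=n_0/H$, where $n_0$ is a large constant. With probability $1-O(1/n_0)$, the first $J$ heads have $Y_h>y$. Apply (c) with $\eta$ much smaller than $1/n_0$. We obtain, for large $H$, an event of probability at least $1-\varepsilon$ on which the preceding estimates hold and

- $\|P_i(0)\|\gtrsim1$ for $i\ge2$ in each of the first $J$ heads;
- $Z_k-Z_{k+1}\asymp1$ for $k\le J$.

We work on this event, with constants depending on $\varepsilon$.

**Step 4: States After the First Round.** For a candidate $h\ge2$, (19) gives $\Phi(s)=(1+o(1))v(0)^2e^{2c_1s}$ uniformly in $s\ge0$. Integrating (3), its value weight and clock at $T_1$ are
$$\nu_h=\frac{1+o(1)}{c_1(\tau_h-T_1)}=z^{3/2+o(1)},\qquad s_h(T_1)=\Big(\frac1{c_1}+o(1)\Big)\log z.\tag{20}$$
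For $2\le h\le J$, (18) gives $\nu_h\asymp z^{3/2}$.

A non-candidate has $\tau_h-T_1\gtrsim z^{-3/2}\log^2z$. Suppose that $\|\xi_h(T_1)\|^2$ exceeds a sufficiently large multiple of $z$. Then $v^2=\Phi(s)\asymp\|\xi_h(T_1)\|^2$ and $\Phi(s)>\Phi(0)$. By convexity, a clock that enters $\{\Phi>\Phi(0)\}$ keeps moving outward. All coefficients in (3) are $O(z)$, so $|\Phi'|\ge c_d\Phi$ along the rest of that path. Hence $\tau_h-T_1\lesssim1/\|\xi_h(T_1)\|$.

Every non-candidate therefore has $\|\xi_h(T_1)\|\lesssim z^{3/2}/\log^2z$. By (15), it needs additional time $\gtrsim z^{-3/2}\log^2z$ to blow up in any later round.

**Step 5: The Later Rounds.** For $2\le j\le J$, put
$$\mu_j=\frac3{2c_{m_{j-1}+1}},\qquad \hat T_j=\Big(\mu_j-\frac1{c_1}\Big)\frac{\log z}{\nu_j}\asymp z^{-3/2}\log z.$$
By Step 4, only candidates can blow up on this time scale. Measure all clocks from time zero. After $T_1$, the rows of $P$ of a candidate do not shrink, so Lemma 1 and (19) give $v\ge(1-o(1))\nu_h$.

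Suppose that, for some fixed $\eta>0$, its clock has stayed below $(\mu_k-\eta)\log z$ during each round $k\ge2$ so far. Then its rows $i>R$ have norm at most $z^{3/2-\eta c_d+o(1)}=o(\nu_h)$, and its rows $i\le R$ have been frozen since $T_1$. Hence $v=(1+o(1))\nu_h$, and
$$s_h(T)=\Big(\frac1{c_1}+o(1)\Big)\log z+(1+o(1))\,\nu_h\,(T-T_1).\tag{21}$$

We show by induction that head $j$ wins round $j$ at time $T_1+(1+o(1))\hat T_j$, and that the later candidates keep such a clock bound. By (18), (20) and the spacing bound, candidates $h>j$ have $\nu_h\le(1-\eta')\nu_j$ for a fixed $\eta'>0$. By (21) and continuity, their clocks stay below $(\mu_j-\eta)\log z$ in round $j$ up to time $T_1+(1+\eta'/2)\hat T_j$, for a small fixed $\eta$.

Head $j$ cannot blow up before its clock passes $(\mu_j-\eta)\log z$, for any fixed $\eta>0$. By (21), it therefore needs time at least $(1-o(1))\hat T_j$ after $T_1$. Conversely, $v\ge(1-o(1))\nu_j$ brings its clock to $\mu_j\log z$ within time $(1+o(1))\hat T_j$. At that point $\|P_{m_{j-1}+1}\|\gtrsim z^{3/2}$. Lemma 1 gives $v^2\ge\|P_{m_{j-1}+1}\|^2-O(z)$, so the head blows up within a further time $O(z^{-3/2})=o(\hat T_j)$. This completes the induction.

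Substituting (18) and (20) into $T_j-T_1=(1+o(1))\hat T_j$ yields
$$\frac{2z}{\log z}\cdot\frac{T_j-T_1}{T_1}=(c_1\mu_j-1)(Z_1-Z_j)+o(1).$$
The differences $Z_1-Z_j$ have the joint law of $\sum_{k<j}\mathcal E_k/k$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎
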